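\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,enumerate,tikz}
\usepackage[hidelinks]{hyperref}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{An Optimal Stopping Approach to Lyapunov Functions\\
for Output-to-State Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a dynamical system on a normed space with continuous trajectories, a
continuous output map and an equilibrium at the origin, whose bounded
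trajectories exist for all time. Chen, Mironchenko and Wirth proved that, for
such a system, output-to-state stability (OSS), uniform global asymptotic
stability modulo output, and the existence of a coercive OSS Lyapunov function
in implication form are equivalent. We give a shorter proof. The Lyapunov
function is the value of an optimal stopping problem. It is defined on the whole
state space by one formula, and its properties follow from the OSS estimate
without a prior reduction to stability modulo output.
\end{abstract}

\section{Introduction}

Detectability expresses that the state of a system cannot stay large while its
output stays small. For nonlinear systems this can be made precise by an
estimate on trajectories or by a Lyapunov function, and converse Lyapunov
theorems connect the two descriptions.

\textbf{Output-to-state stability.}
Sontag and Wang introduced output-to-state stability (OSS) and characterized it
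by Lyapunov functions for ordinary differential equations (ODEs)
\cite{SW96,SW97}. Krichman, Sontag and Wang \cite{KSW01} treated ODEs with
inputs. Their proof passes through a property that we call, following
\cite{CMW26}, uniform global asymptotic stability modulo output (UGASMO): the
state decays uniformly for as long as it dominates the output.

The infinite-dimensional theory is due to Chen, Mironchenko and Wirth. For
linear systems on Banach spaces with bounded output operators, they showed that
OSS yields a Lyapunov function in implication form, but not always one in
dissipation form \cite{CMW26lin}. In \cite[Theorem~5.1]{CMW26} they obtained the
following criterion for the nonlinear systems described in
Section~\ref{sec:setting}:
\emph{if bounded trajectories exist for all time, then a coercive OSS Lyapunov
function in implication form exists if and only if the system is OSS, and if and
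only if it is UGASMO.}
Their proof is the only one known to us. Its converse part derives UGASMO from
OSS, builds a function on the region where the state dominates the output, and
glues this function to a second one by a cutoff.

\textbf{Contribution.}
We prove the same criterion, under the same hypotheses, by the three
implications in Figure~\ref{fig:cycle}. Two of them are short standard
arguments. The new step leads from OSS directly to the Lyapunov function
\[
V(x)=\inf_{t}\Bigl\{\max_{s\in[0,t]}\|\phi(s,x)\|_X
 +\int_0^t\omega(\|\phi(s,x)\|_X)\,\mathrm ds+p(\phi(t,x))\Bigr\},
\]
where $\phi$ is the flow, $\omega$ is a comparison function, and $p$ is a fee
charged for stopping. Each term has one task. The maximum makes $V$ coercive.
The integral makes $V$ decrease whenever it is better to wait than to stop at
once. The fee is chosen so that waiting is better whenever the state dominates
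the output. The OSS estimate is used only once, to exhibit a cheap stopping time.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[imp/.style={thick,double,double equal sign distance,-{Implies[]}}]
\node (L) at (0,1.7) {coercive OSS Lyapunov function in implication form};
\node (U) at (3,0) {UGASMO};
\node (O) at (-3,0) {OSS};
\draw[imp] (L) -- node[right=.35cm]{\footnotesize Theorem~\ref{thm:direct}} (U);
\draw[imp] (U) -- node[below=.1cm]{\footnotesize Proposition~\ref{prop:ugasmo}} (O);
\draw[imp] (O) -- node[left=.35cm]{\footnotesize Theorem~\ref{thm:converse} (under BIC)} (L);
\end{tikzpicture}
\caption{The cycle of implications. BIC means that bounded trajectories exist
for all time.}
\label{fig:cycle}
\end{figure}

The ingredients of this formula are classical. Integrals and suprema along
trajectories appear in the converse theorems of Massera \cite{Mas49} and
Yoshizawa \cite{Yos66}. Deterministic optimal stopping is treated in
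\cite{BCD97} and running-maximum costs in \cite{BI89}, and the two are combined
in reach-avoid problems \cite{ML11}. A value function of a different problem
already serves as an OSS Lyapunov function in \cite{KSW01}. Our contribution is
the choice of stopping problem, and in particular of the fee.

\textbf{Organization.}
Section~\ref{sec:setting} fixes the setting.
Sections~\ref{sec:direct}--\ref{sec:converse} prove one implication each, and
Section~\ref{sec:discussion} compares the argument with earlier ones. The only
results we quote are the scalar comparison principle and Sontag's $\KL$-lemma,
both stated in the Appendix.

\textbf{Notation.}
We write $\R_+:=[0,\infty)$ and $a\vee b:=\max\{a,b\}$. For a real function $v$
we put $D^+v(t):=\limsup_{\tau\to0^+}(v(t+\tau)-v(t))/\tau$ and
$\osc_Iv:=\sup_Iv-\inf_Iv$. The class $\mathcal P$ consists of the continuous
functions $\R_+\to\R_+$ that vanish exactly at $0$. Its strictly increasing
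members form $\K$, and the unbounded members of $\K$ form $\Kinf$. A continuous
$\beta:\R_+^2\to\R_+$ lies in $\KL$ if $\beta(\cdot,t)\in\K$ for each $t\ge0$
and $\beta(r,\cdot)$ decreases strictly to $0$ for each $r>0$.

\section{Problem setting}\label{sec:setting}

All definitions in this paper agree with those of \cite{CMW26}.

\begin{definition}\label{def:system}
A \emph{dynamical system with outputs} $\Sigma=(X,Y,\phi,h)$ is given by normed
linear spaces $X$ and $Y$, a continuous map $h:X\to Y$, and, for each $x\in X$,
a time $t_m(x)\in(0,\infty]$ and a trajectory $\phi(\cdot,x):[0,t_m(x))\to X$
such that
\begin{enumerate}
\item[($\Sigma$1)] $\phi(0,x)=x$;
\item[($\Sigma$2)] $\phi(\cdot,x)$ is continuous;
\item[($\Sigma$3)] if $s,t\ge0$ and $t+s<t_m(x)$, then $s<t_m(\phi(t,x))$ and
$\phi(s,\phi(t,x))=\phi(t+s,x)$.
\end{enumerate}
Its output is $y(t,x):=h(\phi(t,x))$. It has the
\emph{boundedness-implies-continuation (BIC)} property if $t_m(x)=\infty$
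whenever $\phi(\cdot,x)$ is bounded.
\end{definition}

Throughout, $\Sigma$ is such a system and the origin is an equilibrium, that is,
$t_m(0)=\infty$ and $\phi(\cdot,0)\equiv0$. We assume neither completeness of
$X$ nor continuous dependence on the initial state.

\begin{definition}
$\Sigma$ is \emph{OSS} if, for some $\beta\in\KL$ and $\gamma\in\K$,
\begin{equation}\label{eq:oss}
\|\phi(t,x)\|_X\le\beta(\|x\|_X,t)
 +\gamma\Bigl(\max_{s\in[0,t]}\|y(s,x)\|_Y\Bigr),
\qquad x\in X,\ t\in[0,t_m(x)).
\end{equation}
It is \emph{UGASMO} if there are $\rho\in\Kinf$ and $\theta\in\KL$ such that,
for all $x\in X$ and $T\in[0,t_m(x))$, the condition
\begin{equation}\label{eq:dom}
\|\phi(t,x)\|_X\ge\rho(\|y(t,x)\|_Y)\quad\text{for all }t\in[0,T]
\end{equation}
implies $\|\phi(t,x)\|_X\le\theta(\|x\|_X,t)$ for all $t\in[0,T]$.
\end{definition}

\section{Direct OSS Lyapunov theorem}\label{sec:direct}

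For $V:X\to\R_+$, let $\dot V(x):=D^+V(\phi(\cdot,x))(0)$.

\begin{definition}\label{def:LF}
A map $V:X\to\R_+$ is a \emph{coercive OSS Lyapunov function in implication
form} if there are $\psi_1,\psi_2,\chi\in\Kinf$ and $\alpha\in\mathcal P$ such
that, for each $x\in X$,
\begin{enumerate}[(i)]
\item $\psi_1(\|x\|_X)\le V(x)\le\psi_2(\|x\|_X)$;
\item $V(\phi(\cdot,x))$ is continuous on $[0,t_m(x))$;
\item $\|x\|_X\ge\chi(\|h(x)\|_Y)$ implies $\dot V(x)\le-\alpha(\|x\|_X)$.
\end{enumerate}
\end{definition}

The premise of (iii) has the same form as \eqref{eq:dom}. The usual comparison
argument (cf.\ \cite[Lemma~4.4]{LSW96}) therefore leads straight to UGASMO.

\begin{theorem}[Direct theorem]\label{thm:direct}
If $\Sigma$ has a coercive OSS Lyapunov function in implication form, then
$\Sigma$ is UGASMO.
\end{theorem}

\begin{proof}
With the data of Definition~\ref{def:LF}, define the $1$-Lipschitz function
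\[
\mu(u):=\inf_{z\in X}\bigl\{|u-V(z)|+\alpha(\|z\|_X)\bigr\},\qquad u\in\R.
\]
Then $\mu(0)=0$ and $\mu(V(z))\le\alpha(\|z\|_X)$ for all $z$. Moreover,
$\mu(u)>0$ for $u>0$. Indeed, if $|u-V(z)|\le u/2$, then $\|z\|_X$ lies in
$[\psi_2^{-1}(u/2),\psi_1^{-1}(3u/2)]$, where $\alpha$ is bounded away from
zero. Let $w(r,\cdot)$ solve $\dot w=-\mu(w)$ with initial value $r\ge0$. These
solutions depend continuously on $r$ and do not meet, and for $r>0$ they
decrease strictly to $0$. Thus $w\in\KL$.

Suppose that \eqref{eq:dom} holds with $\rho:=\chi$. By ($\Sigma$3), the
continuous function $v(t):=V(\phi(t,x))$ satisfies
$D^+v(t)=\dot V(\phi(t,x))\le-\mu(v(t))$ on $[0,T]$. Lemma~\ref{lem:comparison}
gives
\[
\|\phi(t,x)\|_X\le\psi_1^{-1}\bigl(w(\psi_2(\|x\|_X),t)\bigr)
 =:\theta(\|x\|_X,t),\qquad t\in[0,T].\qedhere
\]
\end{proof}

\section{Uniform global asymptotic stability modulo output}\label{sec:ugasmo}

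Of the two implications between OSS and UGASMO, we need only the easy one. The
proof is essentially the last-exit argument of \cite[Theorem~4.4]{CMW26}.

\begin{proposition}\label{prop:ugasmo}
If $\Sigma$ is UGASMO, then it is OSS.
\end{proposition}

\begin{proof}
We verify \eqref{eq:oss} with $\beta:=\theta$ and
$\gamma(s):=\rho(s)+\theta(\rho(s),0)$. Fix $x$ and $t<t_m(x)$, and put
$m:=\rho(\max_{s\in[0,t]}\|y(s,x)\|_Y)$. We may assume $\|\phi(t,x)\|_X>m$. Let
$\tau\in[0,t]$ be minimal such that $\|\phi(\cdot,x)\|_X\ge m$ on $[\tau,t]$.
The trajectory starting at $\phi(\tau,x)$ satisfies \eqref{eq:dom} on
$[0,t-\tau]$, so
\[
\|\phi(t,x)\|_X\le\theta(\|\phi(\tau,x)\|_X,t-\tau).
\]
If $\tau=0$, the right-hand side is $\theta(\|x\|_X,t)$. Otherwise
$\|\phi(\tau,x)\|_X=m$ by continuity, and the right-hand side is at most
$\theta(m,0)$.
\end{proof}

\section{Converse OSS Lyapunov theorem}\label{sec:converse}

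We can now state the criterion and reduce it to the one missing implication.

\begin{theorem}[Lyapunov criterion for OSS, {\cite[Theorem~5.1]{CMW26}}]
\label{thm:criterion}
For a system $\Sigma$ with the BIC property, these statements are equivalent:
\begin{enumerate}[(i)]
\item $\Sigma$ has a coercive OSS Lyapunov function in implication form.
\item $\Sigma$ is OSS.
\item $\Sigma$ is UGASMO.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:direct} gives (i)$\Rightarrow$(iii),
Proposition~\ref{prop:ugasmo} gives (iii)$\Rightarrow$(ii), and
Theorem~\ref{thm:converse} below gives (ii)$\Rightarrow$(i).
\end{proof}

We first note that, under BIC, restarting a trajectory does not prolong it.

\begin{lemma}\label{lem:shift}
If $\Sigma$ has the BIC property, then $t_m(\phi(\tau,x))=t_m(x)-\tau$ for all
$x\in X$ and $\tau\in[0,t_m(x))$.
\end{lemma}

\begin{proof}
Axiom ($\Sigma$3) gives ``$\ge$''. If the inequality were strict, then $t_m(x)$
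would be finite and, from time $\tau$ on, $\phi(\cdot,x)$ would stay in the
compact set $\{\phi(s,\phi(\tau,x)):0\le s\le t_m(x)-\tau\}$. This contradicts
BIC.
\end{proof}

\begin{theorem}[Converse theorem]\label{thm:converse}
If $\Sigma$ is OSS and has the BIC property, then it has a coercive OSS Lyapunov
function in implication form, with $\psi_1(r)=r$ and a decay rate
$\alpha\in\Kinf$.
\end{theorem}

\begin{proof}
Enlarging $\beta$ and $\gamma$ in \eqref{eq:oss}, we may assume that
$\beta(r,0)\ge r$ and $\gamma\in\Kinf$. By Lemma~\ref{lem:sontag} there are
$\omega,\nu_0\in\Kinf$ with $\omega(2\beta(r,s))\le\nu_0(r)e^{-s}$. Hence
$\nu:=2\beta(\cdot,0)+\nu_0\in\Kinf$ satisfies
\begin{equation}\label{eq:nu}
2\beta(r,0)+\int_0^\infty\omega(2\beta(r,s))\,\mathrm ds\le\nu(r),\qquad r\ge0.
\end{equation}
Define $\delta,\chi\in\Kinf$ and the continuous fee $p:X\to\R_+$ by
\begin{gather*}
\delta(r):=\tfrac12\nu^{-1}\bigl(\tfrac12\nu(r)\bigr),\qquad
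\chi(s):=2\nu\bigl(\delta^{-1}(2\gamma(s))\bigr),\\
p(z):=2\nu\bigl(\max\{2\|z\|_X-\chi(\|h(z)\|_Y),\,0\}\bigr).
\end{gather*}
Direct substitution shows that, for $z\in X$ and $r\ge0$,
\begin{align}
\|z\|_X\le\delta(r)
 &\quad\Rightarrow\quad p(z)\le\nu(r),\label{eq:p1}\\
\|z\|_X\le\nu(r)\ \text{ and }\ 2\gamma(\|h(z)\|_Y)\ge\delta(r)
 &\quad\Rightarrow\quad p(z)=0,\label{eq:p2}\\
\|z\|_X\ge\chi(\|h(z)\|_Y)
 &\quad\Rightarrow\quad p(z)\ge2\nu(\|z\|_X).\label{eq:p3}
\end{align}
So stopping is cheap if the state is small or the output is large, and expensive
if the state dominates the output. For $x\in X$ and $t\in[0,t_m(x))$, put
\begin{equation}\label{eq:V}
\begin{aligned}
J(t,x)&:=\max_{s\in[0,t]}\|\phi(s,x)\|_X
 +\int_0^t\omega(\|\phi(s,x)\|_X)\,\mathrm ds+p(\phi(t,x)),\\
V(x)&:=\inf_{t\in[0,t_m(x))}J(t,x).
\end{aligned}
\end{equation}
We check the three conditions of Definition~\ref{def:LF} in turn.

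\medskip\noindent\emph{Step 1: The bounds $\|x\|_X\le V(x)\le2\nu(\|x\|_X)$.}
The lower bound is clear, and $V(0)=J(0,0)=0$. Let $r:=\|x\|_X>0$. Let $T$ be
the infimum of the times $t\in[0,t_m(x))$ at which
\begin{equation}\label{eq:wait}
2\gamma(\|y(t,x)\|_Y)<\delta(r)<\|\phi(t,x)\|_X
\end{equation}
fails, with $T:=t_m(x)$ if there is no such time. For $t<T$, the output term in
\eqref{eq:oss} is at most $\frac12\delta(r)<\frac12\|\phi(t,x)\|_X$. Absorbing
it into the left-hand side gives
\begin{equation}\label{eq:2beta}
\|\phi(t,x)\|_X\le2\beta(r,t),\qquad t\in[0,T).
\end{equation}
Thus $\delta(r)<2\beta(r,t)$ on $[0,T)$, which forces $T<\infty$. The trajectory
is bounded on $[0,T)$, so BIC gives $T<t_m(x)$. By continuity, \eqref{eq:wait}
fails at $t=T$, and \eqref{eq:2beta} holds at $t=T$ as well (if $T=0$, use
$\beta(r,0)\ge r$).

By \eqref{eq:nu}, the first two terms of $J(T,x)$ add up to at most $\nu(r)$. In
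particular, $\|\phi(T,x)\|_X\le\nu(r)$. Since \eqref{eq:wait} fails at $T$,
either \eqref{eq:p1} or \eqref{eq:p2} applies to $z=\phi(T,x)$, so the third
term is also at most $\nu(r)$. Hence $V(x)\le J(T,x)\le2\nu(r)$.

\medskip\noindent\emph{Step 2: Continuity along trajectories.}
Fix $x\in X$ and consider the continuous functions
\[
n(t):=\|\phi(t,x)\|_X,\qquad L(t):=\int_0^t\omega(n(s))\,\mathrm ds,\qquad
c(t):=L(t)+p(\phi(t,x))
\]
on $[0,t_m(x))$. By ($\Sigma$3) and Lemma~\ref{lem:shift}, for
$\tau\in[0,t_m(x))$,
\begin{align}
W(\tau):=V(\phi(\tau,x))+L(\tau)
&=\inf_{t\in[\tau,t_m(x))}\Bigl\{\max_{s\in[\tau,t]}n(s)+c(t)\Bigr\}
 \label{eq:W}\\
&=\inf_{t\in[0,t_m(x))}\Bigl\{\max_{s\in[0,t]}n(s\vee\tau)+c(t\vee\tau)\Bigr\}.
 \notag
\end{align}
In the last line, each $t<\tau$ only repeats the term with $t=\tau$, and the
ranges of $s$ and $t$ no longer depend on $\tau$. Let
$I=[\tau_1,\tau_2]\subset[0,t_m(x))$. For each $s$, the numbers $s\vee\tau_1$
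and $s\vee\tau_2$ either coincide or both lie in $I$. Therefore
\[
|W(\tau_1)-W(\tau_2)|\le\osc_In+\osc_Ic.
\]
So $W$ is continuous, and hence so is $V(\phi(\cdot,x))=W-L$.

\medskip\noindent\emph{Step 3: Decay.}
We have $\dot V(0)=0$ because the origin is an equilibrium. Let $x\ne0$ satisfy
$\|x\|_X\ge\chi(\|h(x)\|_Y)$. By \eqref{eq:p3} and Step~1,
\[
J(0,x)=\|x\|_X+p(x)>2\nu(\|x\|_X)\ge V(x).
\]
As $J(\cdot,x)$ is continuous, $\min_{t\in[0,\tau]}J(t,x)>V(x)$ for all small
$\tau>0$. For these $\tau$, the times $t<\tau$ can be dropped from the infimum
in \eqref{eq:V}, and \eqref{eq:W} yields
\[
V(x)=\inf_{t\in[\tau,t_m(x))}\Bigl\{\max_{s\in[0,t]}n(s)+c(t)\Bigr\}
 \ge W(\tau)=V(\phi(\tau,x))+L(\tau).
\]
Since $L(\tau)/\tau\to\omega(\|x\|_X)$ as $\tau\to0^+$, we conclude that
$\dot V(x)\le-\omega(\|x\|_X)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:criterion}.

\section{Discussion and outlook}\label{sec:discussion}

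\textbf{Comparison with the original proof.}
Three parts of the argument in \cite{CMW26} are no longer needed.
\begin{enumerate}[(i)]
\item There, UGASMO is derived from OSS by a dyadic induction, an
$\varepsilon$--$T$ characterization of UGASMO, and a majorization result for
$\KL$ functions \cite[Proposition~4.2, Theorem~4.4]{CMW26}. Here this
implication follows from the cycle. What we retain from that argument, which
goes back to \cite{SW96}, is the idea in \eqref{eq:wait} of comparing the output
with a threshold set by the initial state.
\item There, the Lyapunov function is built from the entrance time into the
output-dominated region. Its continuity is obtained from Berge's maximum
theorem, a cutoff, and a case analysis at the interface
\cite[Lemmas~5.4 and~5.5, Theorem~5.6]{CMW26}. Here the time $T$ of Step~1 is
only a competitor in an infimum, so its dependence on $x$ plays no role. There
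is no interface, and continuity is a single oscillation estimate.
\item There, the direct theorem uses a rescaling of the decay rate, a chain rule
for Dini derivatives, and an invariance argument for moving sublevel sets
\cite[Proposition~3.6, Theorem~3.7]{CMW26}. Aiming at UGASMO avoids all three.
\end{enumerate}

\textbf{Relation to other converse theorems.}
The value function in \cite{KSW01} is constructed after a reduction to stability
modulo output. It requires a modification of the vector field, which an abstract
flow does not have, and it leads to a smooth function in dissipation form, which
we do not claim. The converse theorem for input-to-state stability in
\cite{BM26} likewise begins by reducing the given estimate to a pure $\KL$
bound. In \eqref{eq:V} the flow is left unchanged, and the only decision is when
to stop.

\textbf{The role of BIC.}
We used BIC only in Lemma~\ref{lem:shift} and in Step~1. The implication from
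OSS to UGASMO also holds without BIC \cite[Theorem~4.4]{CMW26}. This is not part
of Theorem~\ref{thm:criterion}, but a small-gain iteration in the spirit of
\cite{JTP94} recovers it quickly. Assume \eqref{eq:oss} with $\gamma\in\Kinf$,
let \eqref{eq:dom} hold with $\rho:=2\gamma$, and put
$M(t):=\max_{s\in[t,T]}\|\phi(s,x)\|_X$. Applying \eqref{eq:oss} at the initial
state $\phi(t,x)$ gives
\[
M(t+d)\le\beta(\|\phi(t,x)\|_X,d)+\tfrac12M(t),\qquad t,d\ge0,\ t+d\le T.
\]
The case $t=d=0$ shows that $M(0)\le R:=2\beta(\|x\|_X,0)$. By induction,
$M(kd)\le2\beta(R,d)+2^{-k}R$ for all integers $k\ge0$ with $kd\le T$. For
$t\in[0,T]$, the choice $d=\sqrt t$, $k=\lfloor\sqrt t\rfloor$ yields
$\|\phi(t,x)\|_X\le2\beta(R,\sqrt t)+2^{1-\sqrt t}R$, which is a $\KL$ bound in
$(\|x\|_X,t)$.

\textbf{Outlook.}
For systems with inputs, \eqref{eq:V} suggests a game between the input and the
stopping time. We have not investigated whether such a game characterizes
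input/output-to-state stability in infinite dimensions.

\appendix
\section*{Appendix}
\section{Two classical lemmas}

Both results concern real functions only.

\begin{lemma}[Comparison principle, {\cite[Lemma~3.4]{Kha02}}]
\label{lem:comparison}
Let $f:\R\to\R$ be Lipschitz, and let $w$ solve $\dot w=f(w)$ on $[0,T]$. If
$v:[0,T]\to\R$ is continuous, $v(0)\le w(0)$, and $D^+v(t)\le f(v(t))$ for all
$t\in[0,T)$, then $v\le w$ on $[0,T]$.
\end{lemma}

\begin{lemma}[Sontag's $\KL$-lemma, {\cite[Proposition~7]{Son98}}]
\label{lem:sontag}
For each $\beta\in\KL$ there are $\omega,\nu_0\in\Kinf$ such that
$\omega(\beta(r,t))\le\nu_0(r)e^{-t}$ for all $r,t\ge0$.
\end{lemma}

\end{document}
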